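# Asymptotically Optimal A/B Testing under Arbitrary Time Trends: Feedback Capacity Determines the Sample Size for a Constant Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

We study A/B tests that must return a confidence interval of width at most $\epsilon$ for a constant additive treatment effect, with error probability at most $\delta$ for *every* sequence of baseline outcomes. Such a guarantee survives time trends, serial dependence and heavy tails. We determine the optimal sample size, as $\delta\to0$, when the baseline is a stationary ergodic process. For all but countably many $\epsilon$ it is $\log(1/\delta)/C$. Here $C$ is a compound feedback capacity of the channel whose input is the treatment assignment and whose noise is the baseline.

The lower bound holds for all adaptive policies, with no moment, density, mixing or stability assumption. A single policy, which does not know the law of the baseline, attains it in expectation for all i.i.d. baselines and all sufficiently mixing ones. For any other stationary ergodic law, the policy attains it in probability once one tuning sequence is adapted to that law. With i.i.d. baselines, fair coin assignment is asymptotically within $6.2\%$ of optimal at these widths. With dependent baselines and a covariate, adaptive assignment can beat every non-adaptive design by an arbitrarily large factor.

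## 1. Introduction

In an A/B test, individuals arrive one at a time and each receives one of two treatments. The experimenter often needs the size of the treatment effect to a given precision, and wants to use as few individuals as possible. Deep, Bassamboo & Juneja (2024) formalize this by asking for a confidence interval (CI) of width at most $\epsilon$ that fails with probability at most $\delta$.

They treat i.i.d. outcomes that come from a one-parameter exponential family or have bounded support. For policies with a stability property, they obtain an asymptotic lower bound $\log(1/\delta)/\ell^*$ on the expected sample size, where $\ell^*$ solves a max-min problem. They attain it for small $\epsilon$ under a quasi-concavity assumption, and show that adaptive assignment saves at most a factor of two. They leave open the treatment of contexts and of more general outcome distributions.

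Real experiments run in calendar time, and their outcomes drift, cycle and cluster. This is a main objection to adaptive assignment (Proschan & Evans, 2020). It is especially serious for deterministic tracking rules: if assignments are not randomized, some trend can explain any observed difference.

We therefore ask for the optimal sample size when coverage must hold *whatever the baseline outcomes are*. We use the classical model of randomization inference, in which treatment adds a constant $\Delta$ to the outcome. Coverage is required for every baseline sequence. Efficiency is measured when the baseline is a stationary ergodic process $Z$ with law $\nu$.

The answer comes from communication theory. Let $U_i\in\{0,1\}$ be the assignments. If we subtract a candidate effect $\Delta-t$ from the treated outcomes, we are left with $Z_i+tU_i$. A wrong candidate, $t\neq0$, thus leaves a trace of the assignments in the adjusted data. The assignments have been sent through a channel with additive noise $Z$, and an adaptive experimenter is a transmitter with feedback. Our main result is that, for all but countably many $\epsilon$,

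$$
\text{optimal sample size}\;\sim\;\frac{\log(1/\delta)}{C(\nu,\epsilon)},\qquad 
C(\nu,\epsilon)=\sup_{n,\ \pi,\ J}\ \inf_{t\notin J}\ \frac1n\, I(U^n\to Z^n+tU^n).
$$

Here $\pi$ ranges over adaptive designs, $J$ ranges over open intervals of length $\epsilon$, and $I(\cdot\to\cdot)$ is directed information.

The lower bound (Theorem 4.1) holds for every stationary ergodic baseline and every valid policy. The matching policy (Theorem 4.3) learns its design from the data. It is optimal in expectation on a class that includes all i.i.d. laws and all sufficiently mixing laws. With tuning that depends on $\nu$, it is optimal in probability for any stationary ergodic law. Covariates are allowed in both theorems.

The formula has several consequences.

- For i.i.d. Gaussian baselines, $C$ agrees with $\ell^*$ to leading order as $\epsilon\to0$. In this regime, protection against all trends is free.
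- For dependent Gaussian baselines and small $\epsilon$, a nearly optimal design repeats a systematic pattern and tosses one coin per repetition.
- The gain from adaptivity is at most $1.062$ for i.i.d. baselines. Under dependence it has no upper bound.

**Organization of the paper.** Section 2 reviews related work and Section 3 gives the model. Section 4 contains the lower bound and the policy. Section 5 evaluates the capacity, and Section 6 studies the value of adaptivity. Section 7 discusses limitations. Proofs are in the appendices.

## 2. Related literature

**Pure exploration and fixed-width estimation:** The problem of Deep et al. (2024) belongs to the line of Garivier & Kaufmann (2016) and Degenne & Koolen (2019). Poiani, Bernasconi & Celli (2026) allow infinitely many correct answers and need no stability assumption, for i.i.d. exponential-family arms with a compact parameter set. Deep, Bassamboo & Juneja (2025) study a single mean under support or moment constraints. Degenne & Serré (2026) study optimal rates for general testing and bandit identification problems, and also select among candidate bets by their estimated growth. Our alternatives are arbitrary sequences and our true environments have memory. The complexity is then no longer a weighted sum of per-arm divergences.

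**Randomization inference:** Inverting randomization tests of a constant effect goes back to Fisher (1935). Sequential tests that bet on hidden labels appear in Lhéritier & Cazals (2018) and Duan, Ramdas & Wasserman (2022). The closest result to ours is that of Grünwald, Henzi & Lardy (2024). For i.i.d. data and a given assignment law, they identify the optimal growth rate of such bets with a conditional mutual information. Our bets are block versions of these. What we add is optimization over adaptive designs, dependent baselines, and a converse for all fixed-width policies. Ham et al. (2022) and Sandoval et al. (2026) construct intervals from the randomization that allow heterogeneous effects, under conditions on the size of the outcomes.

**Feedback channels and designs for correlated errors:** Directed information is due to Massey (1990). Kim (2008) shows that it gives the feedback capacity of a class of finite-alphabet channels with stationary ergodic noise. See Cover & Pombra (1989) for Gaussian channels and Shrader & Permuter (2009) for compound finite-state channels. Permuter, Kim & Weissman (2011) obtain directed information as an error exponent for testing causal influence between specified laws. Systematic designs for correlated errors were studied by Williams (1952) and Kiefer & Wynn (1984). We know of no earlier result that identifies the optimal length of an adaptive randomized experiment with a feedback capacity. Our proofs use no coding theorem.

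## 3. Model

Individual $n$ has a *baseline* $Z_n$ in a Euclidean space. Its first coordinate is the outcome under treatment B. The outcome under treatment A is larger by $\Delta$, which is therefore the average treatment effect. Any further coordinates are unaffected by treatment. They may include the covariates of individual $n+1$, which are then available when that individual is assigned.

Write $U_n=1$ for treatment A and $U_n=0$ for treatment B. Adding a scalar to a baseline means adding it to the first coordinate. We observe

$$X_n=Z_n+\Delta U_n .$$

A policy may use a random seed that is independent of the baseline. It has three components.

1. **Assignment rule:** $U_n$ is a function of the seed and the first $n-1$ observations.
2. **Stopping rule:** $\tau$ is a stopping time for the seed and the observations.
3. **Estimation rule:** at time $\tau$ the policy reports an interval $\hat I$.

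**Definition 3.1.** A policy has *trend-robust $(\epsilon,\delta)$-coverage* if $\hat I$ always has length at most $\epsilon$ and

$$\mathbb P_{z,\Delta}(\tau<\infty,\ \Delta\notin\hat I)\le\delta$$

for every deterministic baseline sequence $z$ and every $\Delta\in\mathbb R$.

By integration, the guarantee also holds for every random baseline. It forces randomization. If a deterministic policy stops on data $(u,x)$, then for any $d$ outside its interval, the baseline $x-du$ and the effect $d$ produce those data with probability one.

For efficiency statements, $(Z_n)_{n\in\mathbb Z}$ is stationary and ergodic with law $\nu$. Upper bounds in expectation use a rate in the ergodic theorem.

**Definition 3.2.** A stationary law $\nu$ is *regular* if there is $K\ge1$ such that, for all $k,n$ and all measurable $f$ with $|f|\le1$,

$$\mathbb E\Big(\sum_{i=1}^n\big[f(Z_i,\dots,Z_{i+k-1})-\mathbb Ef\big]\Big)^4\le Kk^2n^2 .$$

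Every i.i.d. law is regular. So is every stationary strongly mixing law with $\sum_j j\alpha(j)<\infty$, even after a periodic trend with an independent uniform phase is added (Lemma D.2). Regularity implies ergodicity and puts no restriction on tails.

Logarithms are natural, $H$ denotes entropy, and $U^n=(U_1,\dots,U_n)$.

## 4. Lower bound and asymptotically optimal trend-robust policy

### 4.1. Lower bound

A *design* $\pi$ of length $n$ is a sequence of probability kernels $\pi_i(u_i\mid u^{i-1},z^{i-1})$. Together with $\nu$ it gives a law $\nu^\pi$ of $(U^n,Z^n)$. For any law $Q$ of this pair, define

$$I_n(Q,t)=H_Q(U^n\mid Z^n)-H_Q(U^n\mid Z^n+tU^n).\tag{1}$$

Both terms lie in $[0,n\log2]$. The first is the randomness that the experimenter puts in. The second is what remains hidden after the outcomes are adjusted by an effect that is wrong by $t$.

For $Q=\nu^\pi$ and $Y_i=Z_i+tU_i$, this is the directed information:

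$$I_n(\nu^\pi,t)=\sum_{i=1}^n I(U^i;Y_i\mid Y^{i-1}).\tag{2}$$

Indeed, $H(U^n\mid Z^n)=\sum_iH(U_i\mid U^{i-1},Y^{i-1})$, and (2) follows by summing

$$H(U^i\mid Y^i)-H(U^{i-1}\mid Y^{i-1})=H(U_i\mid U^{i-1},Y^{i-1})-I(U^i;Y_i\mid Y^{i-1}).$$

An interval of length $\epsilon$ must exclude many wrong effects with one design. We therefore define the *capacity*

$$C(\nu,\epsilon)=\sup_{n\ge1}\ \sup_{\pi}\ \sup_{J}\ \inf_{t\notin J}\ \frac{I_n(\nu^\pi,t)}{n},\tag{3}$$

where $J$ ranges over open intervals of length $\epsilon$. This is the max-min directed information of a compound channel whose transmitter sees the past noise.

We have $0<C(\nu,\epsilon)\le\log2$, with positivity shown in Lemma A.6. The capacity is nondecreasing in $\epsilon$. Hence its right limit $C(\nu,\epsilon+)$ equals $C(\nu,\epsilon)$ for all but countably many $\epsilon$.

**Theorem 4.1 (Lower bound).** *Let $\nu$ be stationary and ergodic, and fix $\Delta\in\mathbb R$ and $\epsilon>0$. For each $\delta$, let $\tau_\delta$ be the stopping time of a policy with trend-robust $(\epsilon,\delta)$-coverage. Then, for every $c>C(\nu,\epsilon+)$,*

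$$\lim_{\delta\to0}\mathbb P_{\nu,\Delta}\Big(\tau_\delta\le\frac{\log(1/\delta)}{c}\Big)=0 .$$

*In particular, $\liminf_{\delta\to0}\mathbb E_{\nu,\Delta}[\tau_\delta]/\log(1/\delta)\ge1/C(\nu,\epsilon+)$.*

The proof conditions on the event that the policy stops early and reports an interval in a given location. Coverage forces (1) to be about $\log(1/\delta)$ or more under the conditioned law. That law is not of the form $\nu^\pi$, because conditioning distorts the baseline and lets assignments anticipate it. Averaging over time removes both defects.

The main difficulty is that (1) is a difference of two upper semicontinuous quantities, so it could drop in the limit. We show that it does not, by adding an auxiliary lattice noise to the baseline. This step needs neither densities nor moments.

### 4.2. Asymptotically optimal policy $\mathfrak P$

The policy works in blocks. For each candidate effect, it tries to recover a block's assignments from the adjusted outcomes. Doing better than the design probabilities is evidence against that candidate.

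For a block $(u,x)$ of length $k$ and $d\in[-\infty,\infty]$, let

$$\phi_d(u,x)=\arctan\big(x-du,\ x+d(1-u)\big),$$

with $\arctan$ applied coordinatewise and $\infty\cdot0=0$. This encodes both potential outcomes as imputed under effect $d$. It is jointly continuous in $(d,x)$.

A *forecaster* is a kernel $q(u\mid\xi)\propto\exp P_u(\xi)$ on $\{0,1\}^k$, where each $P_u$ is a polynomial with rational coefficients. A *smooth design* has kernels $\pi_i(\cdot\mid u^{i-1},x^{i-1})$ of the same form in $\arctan x^{i-1}$, with separate polynomials for each $u^{i-1}$. We write $\pi(u\Vert x)$ for the product of these kernels.

A *scheme* $s$ consists of:

- a block length $k$ and a smooth design $\pi$ of that length;
- a closed interval $R_s$ with rational endpoints and length at most $\epsilon$;
- finitely many closed intervals $D_l\subseteq[-\infty,\infty]$, with rational or infinite endpoints, that cover $\mathbb R\setminus R_s$;
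- a forecaster $q_l$ for each $D_l$.

Its *scores* are the bounded continuous functions

$$g_l(u,x)=\min_{d\in D_l}\ \log\frac{q_l(u\mid\phi_d(u,x))}{\pi(u\Vert x)} .\tag{4}$$

To *run* a scheme, assign successive blocks by $\pi$. After each block, with probability $1/2$, give treatment B to one extra individual and ignore the result. These spacers prevent the blocks from locking onto a period of the baseline. After $n$ individuals, the *evidence* is

$$\Lambda_n(s)=\min_l\sum_{\text{completed blocks}}g_l .$$

Enumerate the countably many schemes as $s_1,s_2,\dots$. Put $N=\lceil\log(2/\delta)\rceil$ and $m=\lceil\sqrt N\rceil$. Let $M=M(N)\to\infty$ be an integer tuning sequence. A default choice that does not depend on $\nu$ or $\Delta$ is given in (8). Policy $\mathfrak P$ has three stages.

1. **Selection.** Run each of $s_1,\dots,s_M$ on $m$ individuals. Let $\hat s$ be a scheme with the largest evidence.
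2. **Certification.** Run $\hat s$ afresh on at most $MN$ individuals. If its evidence reaches $N$, stop and report $R_{\hat s}$.
3. **Fallback.** Assign all further individuals by fair coins, without spacers. After $n$ of them, compute on these data the evidence of each $s_j$, $j\le n$, that has $k=1$ and the fair design. If some such evidence is at least $N+j$, stop and report $R_{s_j}$.

**Theorem 4.2 (Coverage of $\mathfrak P$).** *For all $\epsilon>0$, $\delta\in(0,1)$ and any tuning, $\mathfrak P$ has trend-robust $(\epsilon,\delta)$-coverage. It stops almost surely under every stationary ergodic baseline.*

**Theorem 4.3 (Sample size of $\mathfrak P$).** *Fix $\epsilon>0$.*

*a) With the default tuning, for every regular $\nu$ and every $\Delta$,*

$$\limsup_{\delta\to0}\frac{\mathbb E_{\nu,\Delta}[\tau_\delta]}{\log(1/\delta)}\le\frac1{C(\nu,\epsilon)} .$$

*b) For every stationary ergodic $\nu$ there is a tuning sequence, not depending on $\Delta$, such that $\mathbb P_{\nu,\Delta}(\tau_\delta>\log(1/\delta)/c)\to0$ for every $\Delta$ and every $c\in(0,C(\nu,\epsilon))$.*

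Suppose that $C(\nu,\epsilon+)=C(\nu,\epsilon)$. Theorems 4.1 and 4.3 then show that $\tau_\delta/\log(1/\delta)$ tends to $1/C(\nu,\epsilon)$, in expectation in case a) and in probability in case b). No valid policy has a smaller constant.

## 5. Insights from the lower bound

We first consider baselines without memory. Let $\mathrm{JS}_w(t)=I(U;Z_1+tU)$, where $U\sim\text{Bernoulli}(w)$ is independent of $Z_1$. This is the $w$-weighted Jensen–Shannon divergence between the law of $Z_1$ and its shift.

**Proposition 5.1.** *For every i.i.d. baseline,*

$$C(\nu,\epsilon)=\sup_{w\in[0,1]}\ \sup_J\ \inf_{t\notin J}\mathrm{JS}_w(t).$$

*If $Z_1$ has a Lebesgue density, this is continuous in $\epsilon$.*

This has the form of the max-min problem of Deep et al. (2024), and it applies to any distribution, including those without a mean.

The order in $\epsilon$ need not be quadratic. For a uniform baseline on $[0,1]$, we have $\mathrm{JS}_w(t)=h_2(w)\min(|t|,1)$, where $h_2$ is binary entropy. For $\epsilon\le2$ the optimal sample size is then asymptotic to $2\log_2(1/\delta)/\epsilon$.

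Next we consider Gaussian baselines with memory. Let $\mathcal J(x)=I(\chi;\sqrt x\,\chi+G)$ for a fair sign $\chi$ and an independent standard normal $G$. This function is increasing, and $\mathcal J(x)\sim x/2$ as $x\to0$.

**Theorem 5.2.** *Let $Z$ be a scalar stationary ergodic Gaussian process with nonsingular covariance matrices $\Sigma_n$. Put*

$$\Gamma_n=\max_{s\in\{-1,1\}^n}s^\top\Sigma_n^{-1}s,\qquad\Gamma=\sup_n\frac{\Gamma_n}{n}\in(0,\infty].$$

*Then, for all $n$ and $\epsilon$,*

$$\frac1n\,\mathcal J\Big(\frac{\epsilon^2\Gamma_n}{16}\Big)\le C(\nu,\epsilon)\le\frac{\Gamma\epsilon^2}{32}.$$

*Consequently $C(\nu,\epsilon)/\epsilon^2\to\Gamma/32$ as $\epsilon\to0$.*

For i.i.d. noise with variance $\sigma^2$, the leading term is $\epsilon^2/(32\sigma^2)$. This is exactly the value of $\ell^*$ in Deep et al. (2024) for Gaussian arms with equal variances.

For a Gaussian AR(1) baseline with marginal variance $\sigma^2$ and lag-one correlation $r$,

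$$s^\top\Sigma_n^{-1}s=\frac{1}{\sigma^2}+\sum_{i=2}^n\frac{(s_i-rs_{i-1})^2}{\sigma^2(1-r^2)},\qquad\text{so}\qquad\Gamma=\frac{1+|r|}{(1-|r|)\,\sigma^2}.$$

At $r=1/2$ and small $\epsilon$, the optimal experiment is about one third as long as with independent noise of the same variance.

The design behind the left inequality uses a maximizing pattern $s$ or its mirror image, with one coin toss per block. For $r>0$ the two options are ABAB… and BABA…. Thus a systematic design needs little randomization to become valid under all trends. Once the covariance is known, feedback adds nothing to leading order. Compare Dembo (1989) on Gaussian feedback capacity at low power.

## 6. Value of adaptive assignment

Deep et al. (2024, Proposition F.2) bound the gain over fair coins by two in their model. In ours, the gain is much smaller for i.i.d. baselines.

**Proposition 6.1.** *For every i.i.d. baseline, the fallback stage of $\mathfrak P$, used alone, satisfies*

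$$\limsup_{\delta\to0}\frac{\mathbb E_{\nu,\Delta}[\tau_\delta]}{\log(1/\delta)}\le\frac{2}{e\log2}\cdot\frac1{C(\nu,\epsilon)}<\frac{1.062}{C(\nu,\epsilon)} .$$

Under dependence there is no such bound, even against the best design fixed in advance. Call a policy *non-adaptive* if its assignments are functions of the seed alone. Its stopping and estimation rules are unrestricted, and it may know $\nu$.

**Theorem 6.2.** *For each $\theta\in(0,1)$ there is a $1$-dependent stationary baseline with one binary covariate for which the following holds. Every family of non-adaptive policies with trend-robust $(\epsilon,\delta)$-coverage satisfies*

$$\liminf_{\delta\to0}\frac{\epsilon^2\,\mathbb E_{\nu,\Delta}[\tau_\delta]}{\log(1/\delta)}\ge32(1-\theta^2),$$

*whereas $\mathfrak P$ with its default tuning satisfies*

$$\limsup_{\epsilon\to0}\limsup_{\delta\to0}\frac{\epsilon^2\,\mathbb E_{\nu,\Delta}[\tau_\delta]}{\log(1/\delta)}\le32(1-\theta)^2 .$$

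The ratio of the two bounds is $(1+\theta)/(1-\theta)$, which diverges as $\theta\to1$.

## 7. Limitations and future research directions

The effect is assumed to be constant and additive, and baselines do not react to earlier assignments. Taking logarithms covers a constant percentage lift of positive outcomes. A constant difference of success probabilities for binary outcomes is not covered. Our model therefore does not contain every model of Deep et al. (2024), and heterogeneous effects remain open.

Coverage holds for every $\delta$, but optimality is asymptotic. At the countably many widths where the capacity may jump, our two bounds can differ. We do not know whether one tuning sequence serves all ergodic laws.

Finally, $\mathfrak P$ searches through an enumeration and is meant to establish the limit. Efficient versions for structured baselines, such as state-space models, are a natural next step.

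## A. Proofs of results in Section 4

Standard facts about conditional entropy are collected in Lemma D.1. The *$k$-window average* of a law on sequences of length $n$ is the average of the laws of its $n-k+1$ windows of length $k$.

### A.1. Proofs of results in Section 4.1

**Lemma A.1.** *Consider a policy with trend-robust $(\epsilon,\delta)$-coverage and an interval $J$. Suppose that $E=\{\tau\le n,\ \Delta-\hat I\subseteq J\}$ has probability $p>0$ under $(\nu,\Delta)$. Let $Q$ be the law of $(U^n,Z^n)$ given $E$. Then $Q\le\nu^\pi/p$ for some design $\pi$, and*

$$I_n(Q,t)\ge\log(p/\delta)\quad\text{for all }t\notin J .$$

**Proof.** Let the policy assign B after it stops. The conditional laws of $U_i$ given $(U^{i-1},Z^{i-1})$ form a design $\pi$, and $(U^n,Z^n)$ has law $\nu^\pi$. This proves the first claim.

Let $w(u,x)$ be the probability, over the seed, that the policy shown the observations $x$ makes the assignments $u$, stops by time $n$, and reports an interval with $\Delta-\hat I\subseteq J$. Fix $t\notin J$ and put $d=\Delta-t$. Such an interval misses $d$. Definition 3.1, applied to baseline $y$ and effect $d$, gives

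$$\sum_uw(u,y+du)\le\delta\quad\text{for every }y .$$

Put $Y=Z^n+tU^n$, so that $X^n=Y+dU^n$. By Jensen's inequality,

$$\mathbb E_Q\log w(U^n,X^n)+H_Q(U^n\mid Y)=\mathbb E_Q\log\frac{w(U^n,Y+dU^n)}{Q(U^n\mid Y)}\le\log\delta .$$

Let $p(z)=\mathbb P(E\mid Z^n=z)$. Then $Q(u\mid z)=w(u,z+\Delta u)/p(z)$ and $\mathbb E_Q[1/p(Z^n)]\le1/p$. Jensen's inequality now gives

$$\mathbb E_Q\log w(U^n,X^n)\ge-H_Q(U^n\mid Z^n)+\log p .$$

Combining the last two displays proves the lemma. □

Call a stationary law $\lambda$ of $(U_i,Z_i)_{i\in\mathbb Z}$ *causal* if $Z$ has law $\nu$ and $U_{\le0}$ is independent of $Z_{\ge0}$ given $Z_{<0}$. Under a stationary law, both entropies in (1) are subadditive in $n$. Hence the limit

$$\bar I(\lambda,t)=\lim_{k\to\infty}I_k(\lambda,t)/k$$

exists.

**Lemma A.2.** *Fix $p\in(0,1]$. Along a sequence $n\to\infty$, let $Q_n$ be probability laws with $Q_n\le\nu^{\pi_n}/p$ for designs $\pi_n$. Then there are a subsequence and a causal law $\lambda$ such that, along the subsequence,*

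$$\limsup_n I_n(Q_n,t)/n\le\bar I(\lambda,t)\quad\text{for every }t\in\mathbb R .$$

**Proof.** *Step 1: the limit.* For a bounded function $f$ of a baseline window, let $\bar f_n$ be its average over the windows in $\{1,\dots,n\}$. By the ergodic theorem,

$$|\mathbb E_{Q_n}\bar f_n-\mathbb E_\nu f|\le p^{-1}\,\mathbb E_\nu|\bar f_n-\mathbb E_\nu f|\to0.\tag{5}$$

The $k$-window averages of $Q_n$ are therefore tight. Along a diagonal subsequence they converge weakly for every $k$. The limits are consistent and shift invariant, so they define a stationary law $\lambda$. By (5), its baseline marginal is $\nu$.

*Step 2: causality.* Let $f$ be a continuous function of $(U_{-k},\dots,U_0,Z_{-k},\dots,Z_{-1})$. Let $g$ be a continuous function of $(Z_0,\dots,Z_k)$. Assume $|f|,|g|\le1$, and put $\bar g=\mathbb E_\nu[g\mid Z_{<0}]$. A subscript $i$ denotes a shift by $i$.

Extend $\nu^{\pi_n}$ to include the whole two-sided baseline. For $k<i\le n$, the variable $f_i(g_i-\bar g_i)$ has conditional mean zero given $(U^i,Z_{<i})$. It is a function of $(U^i,Z_{\le i+k})$. These variables are thus bounded and orthogonal at lags above $k$, so their average tends to zero in $L^2(\nu^{\pi_n})$.

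Choose a bounded continuous function $\tilde g$ of finitely many coordinates of $Z_{<0}$ with $\mathbb E_\nu|\bar g-\tilde g|\le\eta$. Average $f_i(g_i-\tilde g_i)$ over those $i$ for which it depends only on times $1,\dots,n$. This average has $L^1(\nu^{\pi_n})$ norm at most $\eta+o(1)$, and hence $L^1(Q_n)$ norm at most $\eta/p+o(1)$. Passing to the limit,

$$|\mathbb E_\lambda f(g-\bar g)|\le\eta/p+\eta .$$

Since $\eta$ is arbitrary, $\mathbb E_\lambda fg=\mathbb E_\lambda f\bar g$. A monotone class argument shows that $\lambda$ is causal.

*Step 3: an identity.* Fix $t$ and an integer $L\ge2$. Under any law of $(U,Z)=(U^n,Z^n)$, let $V$ be independent and uniform on $\{1,\dots,L\}^n$. Put

$$W=Z+tV,\qquad V'=V-U,\qquad Y=Z+tU=W-tV' .$$

The pair $(V,W)$ generates the same $\sigma$-field as $(V,Z)$. Likewise, $(V',W)$ generates the same $\sigma$-field as $(V',Y)$. Expanding $H(U,V\mid W)$ in two ways gives

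$$H(V\mid W)+H(U\mid Z)=H(V'\mid W)+H(U\mid V',Y).$$

Therefore $H(V'\mid W)-H(V\mid W)=I_n+I(U;V'\mid Y)$. Now $V'$ takes values in $\{0,\dots,L\}^n$, and given $(U,Y)$ it is uniform on $L^n$ points. It follows that

$$I_n\le H(V'\mid W)-H(V\mid W)\le I_n+n\log(1+1/L).\tag{6}$$

The subtracted term depends only on the law of the baseline.

*Step 4: the subtracted term.* Let

$$h=\inf_k\frac1kH_\nu(V^k\mid W^k),$$

which is also the limit, by subadditivity. Let $Q_n'$ be the baseline marginal of $Q_n$. Write the $\nu$-law of $Z^n$ as $\frac p2Q_n'+(1-\frac p2)Q_n''$, where $Q_n''$ is a probability law with $Q_n''\le2\nu$.

As in (5), the window averages of $Q_n''$ converge to the marginals of $\nu$. Lemma D.1(c) gives $H_{Q_n''}(V^n\mid W^n)\le nh+o(n)$. By Lemma D.1(b),

$$nh\le H_\nu(V^n\mid W^n)\le\tfrac p2H_{Q_n'}(V^n\mid W^n)+(1-\tfrac p2)H_{Q_n''}(V^n\mid W^n)+\log2 .$$

Hence $H_{Q_n}(V^n\mid W^n)\ge nh-o(n)$.

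*Step 5: conclusion.* Apply the left inequality of (6) to $Q_n$, together with Step 4 and Lemma D.1(c). Then apply the right inequality of (6) to $\lambda$. For every $k$,

$$
\begin{aligned}
\limsup_n\frac{I_n(Q_n,t)}n&\le\frac{H_\lambda(V'^{\,k}\mid W^k)}k-h\\
&\le\frac{I_k(\lambda,t)}k+\log\Big(1+\frac1L\Big)+\frac{H_\nu(V^k\mid W^k)}k-h .
\end{aligned}
$$

Let $k\to\infty$ and then $L\to\infty$. The subsequence does not depend on $t$ or $L$. □

**Lemma A.3.** *Let $\lambda$ be causal and let $J$ be an open interval of length $\epsilon$. If $\bar I(\lambda,t)\ge c$ for all $t\notin J$, then $C(\nu,\epsilon)\ge c$.*

**Proof.** Put

$$a=\lim_k\frac1kH_\lambda(U^k\mid Z^k),\qquad b_k(t)=\frac1kH_\lambda(U^k\mid Z^k+tU^k).$$

The hypothesis says that $\lim_kb_k(t)\le a-c$ for $t\notin J$. In particular, $a\ge c$.

By Lemma D.1(a), $b_k$ is upper semicontinuous. It tends to zero as $|t|\to\infty$, because $U^k$ can then be recovered with probability tending to one. By subadditivity, $b_{2k}\le b_k$. Fix $\eta>0$. Along powers of two, the sets $\{t\notin J:b_k(t)\ge a-c+\eta\}$ are thus compact and decreasing, with empty intersection. So there is a $k$ with

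$$b_k(t)<a-c+\eta\quad\text{for all }t\notin J.\tag{7}$$

Next, for any $m$, split $U^n$ into blocks of length $k$. Condition each block only on its own baselines and the $m$ preceding ones. Letting $n\to\infty$ gives

$$ka\le H_\lambda(U^k\mid Z_{1-m},\dots,Z_k).$$

Letting $m\to\infty$ and using causality gives $ka\le H_\lambda(U^k\mid Z)$, where $Z$ is the whole baseline.

Define the block rule

$$\gamma_m(u\mid Z)=\prod_{i=1}^k\lambda(u_i\mid u^{i-1},Z_{1-m},\dots,Z_{i-1}).$$

By martingale convergence and causality, its $i$th factor tends almost surely to $\lambda(u^i\mid Z)/\lambda(u^{i-1}\mid Z)$ whenever the denominator is positive. By Scheffé's lemma, the resulting law of $(U^k,Z)$ tends in total variation to its law under $\lambda$.

By Lemma D.1(b) and (7), we can therefore choose $m$ such that, under $\gamma_m$,

$$H(U^k\mid Z)\ge k(a-\eta),\qquad H(U^k\mid Z^k+tU^k)\le k(a-c+2\eta)\quad\text{for all }t\notin J .$$

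Let $\pi$ assign B to the first $m$ individuals and then apply $\gamma_m$ to $j$ consecutive blocks, independently given $Z$. This is a design of length $n=m+jk$. The first entropy in (1) adds over the blocks, and the second is subadditive. So $I_n(\nu^\pi,t)\ge jk(c-3\eta)$ for all $t\notin J$. Let $j\to\infty$ and then $\eta\to0$. □

**Proof of Theorem 4.1.** Choose $\epsilon'>\epsilon$ with $C(\nu,\epsilon')<c$. Put $n_\delta=\lfloor\log(1/\delta)/c\rfloor$. Suppose that $\mathbb P(\tau_\delta\le n_\delta)$ stays bounded away from zero along a sequence $\delta\to0$.

If $\Delta\in\hat I$, then $\Delta-\hat I$ is a subinterval of $[-\epsilon,\epsilon]$ of length at most $\epsilon$. There is a finite family of open intervals of length $\epsilon'$ such that every such subinterval lies in one of them. Along a subsequence, one member $J$ therefore satisfies

$$\mathbb P(\tau_\delta\le n_\delta,\ \Delta-\hat I\subseteq J)\ge p$$

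for a fixed $p>0$.

Lemmas A.1 and A.2 give a causal $\lambda$ with $\bar I(\lambda,t)\ge c$ for all $t\notin J$. Lemma A.3 then gives $C(\nu,\epsilon')\ge c$, a contradiction. The bound on the expectation follows by letting $c\downarrow C(\nu,\epsilon+)$. □

### A.2. Proofs of results in Section 4.2

Under $(\nu,\Delta)$, define the *rate* of a scheme with block length $k$ by

$$\rho(s)=\frac{\min_l\mathbb E\,g_l(U^k,X^k)}{k+1/2}.$$

**Lemma A.4.** *For every $\Delta$, we have $\sup_s\rho(s)\ge C(\nu,\epsilon)$.*

**Proof.** Let $0<c<C(\nu,\epsilon)$. Repeating a design on consecutive blocks multiplies (1) by at least the number of blocks. Hence there are $k$, $\pi$ and $J$ with

$$\inf_{t\notin J}I_k(\nu^\pi,t)>c(k+1/2).$$

Substituting $z=x-\Delta u$ writes the kernels of $\pi$ as functions of the observations. For each $i$ and $u^{i-1}$, approximate the kernel by a smooth one, in $L^1$ of the law of $Z^{i-1}+\Delta u^{i-1}$. The total variation change in $\nu^\pi$ is at most the sum of these errors. By Lemma D.1(b), which applies uniformly in $t$, we may thus assume that $\pi$ is smooth.

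Note that $-\mathbb E\log\pi(U^k\Vert X^k)=H(U^k\mid Z^k)$. For finite $d$, the variable $\phi_d(U^k,X^k)$ generates the same $\sigma$-field as $Z^k+(\Delta-d)U^k$. For $d=\pm\infty$, it determines $U^k$. By Lemma D.1(a), each $d$ in the compact set $[-\infty,\infty]\setminus(\Delta-J)$ therefore has a forecaster $q$ with

$$\mathbb E\log\frac{q(U^k\mid\phi_d(U^k,X^k))}{\pi(U^k\Vert X^k)}>c(k+1/2).$$

By continuity and dominated convergence, this inequality survives when the integrand is minimized over a small closed neighbourhood of $d$ with rational or infinite endpoints.

Finitely many interiors of these neighbourhoods cover the compact set. What they leave uncovered is a compact subset of the open interval $\Delta-J$. It therefore lies in a closed rational interval of length at most $\epsilon$. This gives a scheme with rate above $c$. □

**Lemma A.5.** *Consider a run of $s$ that starts at a deterministic time. There is $c_s\ge1$, depending only on $s$, such that for every regular $\nu$ with constant $K$, every $\Delta$ and every $n$,*

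$$\mathbb E|\Lambda_n(s)/n-\rho(s)|\le c_sK^{1/4}n^{-1/2}.$$

*For stationary ergodic $\nu$, the left side tends to zero uniformly for $\Delta$ in compact sets.*

**Proof.** It suffices to treat each of the finitely many scores. Put

$$f(z)=\sum_u\pi(u\Vert z+\Delta u)\,g_l(u,z+\Delta u),\qquad f_i=f(Z_i,\dots,Z_{i+k-1}).$$

Let $B_i$ indicate that a block starts at time $i$. Given $Z$ and the block positions, the block scores are bounded and independent. Their sum thus differs from $\sum_{i\le n}B_if_i$ by $O(\sqrt n)$ in $L^2$.

The gaps between block starts are $k$ or $k+1$ with equal probability. So $(B_i)$ is a function of a finite irreducible aperiodic Markov chain independent of $Z$. Its means converge geometrically to $1/(k+1/2)$, and its covariances decay geometrically. Conditioning on $Z$ shows that $\sum_iB_if_i$ differs from $\sum_if_i/(k+1/2)$ by $O(\sqrt n)$ in $L^2$. All constants so far depend only on $s$.

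The first claim now follows from Definition 3.2. The second follows from the ergodic theorem in $L^1$. The convergence is uniform on compact sets because $\Delta\mapsto f$ is continuous into $L^1(\nu)$ and averaging is an $L^1$ contraction. □

The default tuning is

$$M(N)=\max\Big\{M\ge1:\ M\sum_{j\le M}c_{s_j}\le N^{1/8}\Big\},\tag{8}$$

with $M(N)=1$ if the set is empty. Then $M(N)\to\infty$ and $M(N)\le N^{1/16}$.

Let $\tau'$ be the duration of the fallback stage when started at a deterministic time. Put

$$C_0=\sup_J\inf_{t\notin J}\mathrm{JS}_{1/2}(t)\le C(\nu,\epsilon).$$

**Lemma A.6.** *For stationary ergodic $\nu$, we have $C_0>0$ and $\tau'<\infty$ almost surely. If $\nu$ is regular and $0<b<C_0$, then*

$$\mathbb E[\tau'\mathbf 1_E]\le(N/b)\,\mathbb P(E)+O(1),$$

*uniformly over $\delta$ and events $E$.*

**Proof.** No probability law is invariant under a nonzero shift, so $\mathrm{JS}_{1/2}(t)>0$ for $t\ne0$. This function is lower semicontinuous and tends to $\log2$ as $|t|\to\infty$. Its infimum over $|t|\ge\epsilon/2$ is therefore positive.

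Let $0<b<C_0$. The covering argument of Lemma A.4 gives a scheme $s_j$ with $k=1$, the fair design, and $\mathbb Eg_l>b$ for all $l$. For $n\ge\max\{j,(N+j)/b\}$, the event $\tau'>n$ forces one of its score sums to be below $bn$.

Each score sum is an ergodic sum of a bounded function of $Z_i$ plus a martingale with bounded increments. The strong laws give $\tau'<\infty$. For regular $\nu$, fourth moments give $\mathbb P(\tau'>n)=O(n^{-2})$ for these $n$, uniformly in $\delta$. Summing over $n$ proves the bound. □

**Proof of Theorem 4.2.** Fix the baseline sequence and $\Delta$. If $\Delta\notin R_s$, then $\Delta\in D_l$ for some $l$. For a block with baseline $z$,

$$\phi_\Delta(u,z+\Delta u)=\arctan(z,z+\Delta),$$

which does not depend on $u$. Hence

$$\sum_u\pi(u\Vert z+\Delta u)\,e^{g_l(u,z+\Delta u)}\le\sum_uq_l\big(u\mid\arctan(z,z+\Delta)\big)=1 .$$

The exponential of the $l$th score sum is thus a nonnegative supermartingale over blocks, started at one. By Ville's inequality, the evidence of $s$ ever reaches $x$ with probability at most $e^{-x}$.

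Conditionally on the selection stage, certification therefore errs with probability at most $e^{-N}\le\delta/2$. The fallback errs with probability at most $\sum_{j\ge1}e^{-N-j}\le\delta/2$. Almost sure stopping follows from Lemma A.6. □

**Proof of Theorem 4.3.** Fix $c\in(0,C(\nu,\epsilon))$. By Lemma A.4 there are a scheme $s^*$ and $\eta>0$ with $\rho(s^*)>c+3\eta$. Put $n_0=\lceil N/c\rceil$. For large $N$, the scheme $s^*$ is among the first $M$, and $m\le n_0\le MN$.

For each $j\le M$, consider two runs of $s_j$. The first is its selection run. The second is the run on $n_0$ individuals that would start after time $Mm$ if $s_j$ were selected. Let $E$ be the event that, in one of these $2M$ runs, the final evidence per individual differs from $\rho(s_j)$ by more than $\eta$.

Outside $E$ we have $\rho(\hat s)>c+\eta$. The evidence after $n_0$ individuals of certification is then at least $cn_0\ge N$. Hence

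$$\tau_\delta\le Mm+n_0=N/c+o(N)\quad\text{outside }E.\tag{9}$$

a) Lemma A.5 and (8) give $M\,\mathbb P(E)=O(N^{1/8}m^{-1/2})\to0$. Using Lemma A.6,

$$\mathbb E\tau_\delta\le Mm+n_0+MN\,\mathbb P(E)+\mathbb E[\tau'\mathbf 1_E]=N/c+o(N).$$

Let $c\uparrow C(\nu,\epsilon)$.

b) By Lemma A.5, we can let $M(N)\to\infty$, no faster than (8), and so slowly that

$$\sum_{j\le M}\ \sup_{|\Delta|\le M}\ \sup_{n\ge m}\ \mathbb E|\Lambda_n(s_j)/n-\rho(s_j)|\to0 .$$

Then $\mathbb P(E)\to0$ for every $\Delta$ and $\eta$. Since $c<C(\nu,\epsilon)$ is arbitrary, (9) proves the claim. □

## B. Proofs of results in Section 5

**Proof of Proposition 5.1.** Designs of length one give the inequality $\ge$.

For the converse, fix a design. Put $w_i=\mathbb P(U_i=1)$, which does not depend on $t$. Since $Z_i$ is independent of $(U^i,Y^{i-1})$,

$$I(U^i;Y_i\mid Y^{i-1})\le I(U^i,Y^{i-1};Y_i)=\mathrm{JS}_{w_i}(t).$$

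Mutual information is concave in the input law. So (2) gives $I_n(\nu^\pi,t)\le n\,\mathrm{JS}_{\bar w}(t)$ for all $t$, where $\bar w$ is the average of the $w_i$.

If $Z_1$ has a density, translation is continuous in total variation. By Lemma D.1(b), $\mathrm{JS}_w(t)$ is then uniformly continuous in $t$, uniformly in $w$. This gives continuity in $\epsilon$. □

**Proof of Theorem 5.2.** Assume without loss of generality that $Z$ has mean zero. Put $S=2U^n-\mathbf 1$ and $Y=Z^n+tU^n$, so that $Y-\frac t2\mathbf 1=Z^n+\frac t2S$.

For the left inequality, take $S=\chi s$, where $s$ attains $\Gamma_n$ and $\chi$ is a fair sign. Then

$$I_n(\nu^\pi,t)=I(\chi;Y)=\mathcal J(t^2\Gamma_n/4).$$

Now take $J=(-\epsilon/2,\epsilon/2)$.

For the right inequality, fix any design. Let $f$ and $g$ be the densities of $Z^n$ and $Y$. Bayes' rule gives

$$\mathbb P(U^n\mid Y)=\mathbb P(U^n\mid Z^n)\,\frac{f(Z^n)}{g(Y)}.$$

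By nonnegativity of relative entropy,

$$I_n(\nu^\pi,t)=\mathbb E\log\frac{f(Z^n)}{g(Y)}\le\mathbb E\log\frac{f(Z^n)}{f(Y-\frac t2\mathbf 1)}=\frac t2\,\mathbb E\,S^\top\Sigma_n^{-1}Z^n+\frac{t^2}8\,\mathbb E\,S^\top\Sigma_n^{-1}S .$$

Write $\Sigma_n^{-1}=A^\top A$ with $A$ lower triangular. The coordinate $(AZ^n)_i$ is the standardized innovation at time $i$, so it is independent of $U^i$. The coordinate $(AS)_i$ is a function of $U^i$. The linear term therefore vanishes, and $I_n(\nu^\pi,t)\le t^2\Gamma_n/8$.

Every open interval of length $\epsilon$ omits one of $\pm\epsilon/2$, which proves the right inequality. For the limit, let $\epsilon\to0$ at fixed $n$ in the left inequality, and then take the supremum over $n$. □

## C. Proofs of results in Section 6

**Proof of Proposition 6.1.** We use the following theorem (Majani & Rumsey, 1991; Shulman & Feder, 2004). For a channel with binary input and finite output, the uniform input achieves at least the fraction $(e\log2)/2$ of the capacity.

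Mutual information is a supremum over finite quantizations of the output. Hence

$$\mathrm{JS}_{1/2}(t)\ge\tfrac{e\log2}2\,\mathrm{JS}_w(t)\quad\text{for all }w,t .$$

Proposition 5.1 gives $C_0\ge\frac{e\log2}2C(\nu,\epsilon)$. Now apply Lemma A.6 with $E$ the whole space. □

**Proof of Theorem 6.2.** Let $(\xi_i)$ be i.i.d. standard normal, and let $(\kappa_i)$ be independent fair signs. Put

$$G_i=\xi_i-\theta\xi_{i-1},\qquad Z_i=(\kappa_iG_i,\ \kappa_{i+1}).$$

This baseline is $1$-dependent and hence regular. Let $\Sigma_n$ be the covariance matrix of $G^n$. The spectral density $|1-\theta e^{i\omega}|^2$ is at least $(1-\theta)^2$, so $\|\Sigma_n^{-1}\|\le(1-\theta)^{-2}$.

*Adaptive assignment.* Give B to individual 1. For $2\le i\le n+1$, put $2U_i-1=\chi\kappa_i$, with one fair sign $\chi$. This is a design, because $\kappa_i$ is revealed at time $i-1$.

Multiplying the first coordinate of $Y_i-t/2$ by $\kappa_i$ gives $G_i+\chi t/2$. The sum of these $n$ variables has signal $n\chi t/2$ and noise variance $n(1-\theta)^2+2\theta$. Therefore

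$$C(\nu,\epsilon)\ge\frac1{n+1}\,\mathcal J\Big(\frac{\epsilon^2n^2}{16\,[\,n(1-\theta)^2+2\theta\,]}\Big).$$

Let $\epsilon\to0$ and then $n\to\infty$, and apply Theorem 4.3(a).

*Non-adaptive assignment.* Fix $\epsilon'>\epsilon$ and $t=\pm\epsilon'/2$. Consider the alternative with effect $\Delta-t$ and baseline $Z+t/2$. Put $v_i=\kappa_i(2U_i-1)$. Given the seed and $\kappa$, the log-likelihood ratio of the truth against this alternative at time $n$ is

$$\Xi_n(t)=\frac t2\,v^\top\Sigma_n^{-1}G^n+\frac{t^2}8\,v^\top\Sigma_n^{-1}v .$$

Since the policy is non-adaptive, the $v_i$ are i.i.d. fair signs independent of $G$. So $\Xi_n(t)$ has mean $\frac{t^2}8\operatorname{tr}\Sigma_n^{-1}$ and variance $O(n)$.

A diagonal entry of $\Sigma_n^{-1}$ is the reciprocal of the variance of $G_i$ given the other coordinates of $G^n$. Conditioning on all other $G_j$, $j\in\mathbb Z$, can only reduce that variance. By Kolmogorov's interpolation formula, each diagonal entry is thus at most

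$$\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{|1-\theta e^{i\omega}|^2}=\frac1{1-\theta^2}.$$

The reported interval misses one of $\Delta\pm\epsilon'/2$. A change of measure gives, for any $c$,

$$\mathbb P(\tau_\delta\le n)\le\sum_{t=\pm\epsilon'/2}\Big[\mathbb P\big(\Xi_n(t)>cn\big)+\delta e^{cn}\Big].$$

Take $c>\epsilon'^2/(32(1-\theta^2))$ and $n=\lfloor(1-\eta)\log(1/\delta)/c\rfloor$, with $\eta\in(0,1)$. The right side tends to zero as $\delta\to0$. Finally let $\eta\downarrow0$, let $c$ decrease to its bound, and let $\epsilon'\downarrow\epsilon$. □

## D. Supporting lemmas

**Lemma D.1.** *Let $A$ and the $A_i$ take values in a set of size $a$. Let $B$ and the $B_i$ be Euclidean random vectors.*

*(a) If $B$ lies in a compact cube, then $H(A\mid B)=\inf_q\mathbb E[-\log q(A\mid B)]$. The infimum is over kernels $q(u\mid\xi)\propto\exp P_u(\xi)$ with rational polynomials $P_u$. In general, $H(A\mid B)$ is concave and weakly upper semicontinuous in the joint law.*

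*(b) If $Q=(1-\gamma)Q_0+\gamma Q_1$, then*

$$0\le H_Q(A\mid B)-(1-\gamma)H_{Q_0}(A\mid B)-\gamma H_{Q_1}(A\mid B)\le h_2(\gamma).$$

*For two laws at total variation distance $\gamma$, the values of $H(A\mid B)$ differ by at most $\gamma\log a+h_2(\gamma)$.*

*(c) If the $k$-window averages of laws $Q_n$ of $(A^n,B^n)$ converge weakly to $Q$, then*

$$\limsup_n\frac1nH_{Q_n}(A^n\mid B^n)\le\frac1kH_Q(A^k\mid B^k).$$

**Proof.** (a) Gibbs' inequality shows that no kernel does better than $H(A\mid B)$. Conversely, mix the true conditional law with a small multiple of the uniform law, so that its logarithm is bounded. Approximate that logarithm in $L^1$ by continuous functions, and those uniformly by rational polynomials. This suffices because $-\log q$ is Lipschitz in the exponents.

For general $B$, apply the formula to $\arctan B$. It expresses $H(A\mid B)$ as an infimum of weakly continuous linear functionals.

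(b) The left inequality is concavity. The right one holds because revealing the mixture label lowers the entropy by at most $h_2(\gamma)$. Two laws at distance $\gamma$ share a common component of weight $1-\gamma$, which gives the last claim.

(c) For each of the $k$ phases, tile $\{1,\dots,n\}$ by windows of length $k$, leaving at most $2k$ positions over. Apply subadditivity, average over the phases, and use concavity. If $\bar Q_n$ denotes the $k$-window average, this gives

$$H_{Q_n}(A^n\mid B^n)\le\frac nk\,H_{\bar Q_n}(A^k\mid B^k)+2k\log a .$$

Upper semicontinuity finishes the proof. □

**Lemma D.2.** *A stationary process with strong mixing coefficients satisfying $\sum_jj\alpha(j)<\infty$ is regular. So is its sum with a periodic sequence that has an independent uniform phase.*

**Proof.** Put $\alpha'(g)=\alpha(g-k+1)$ for $g\ge k$, and $\alpha'(g)=1$ otherwise. Expand the fourth moment over ordered quadruples of indices with gaps $g_1,g_2,g_3$, and let $g$ be the largest gap. Apply the covariance inequality $|\mathrm{Cov}(F,F')|\le4\alpha\|F\|_\infty\|F'\|_\infty$ across that gap. This bounds each term by a constant times

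$$\alpha'(g)+\alpha'(g_1)\alpha'(g_3).$$

At most $3n(g+1)^2\le3n^2(g+1)$ ordered quadruples have largest gap $g$. Also $\sum_g(g+1)\alpha'(g)=O(k^2)$ and $\sum_g\alpha'(g)=O(k)$. The fourth moment is therefore $O(k^2n^2)$.

With a periodic term, condition on the phase. The same calculation bounds the fourth moment about the conditional mean of the sum. That mean differs from $n\,\mathbb Ef$ by at most twice the period. □
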